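# In-context Learning Is the Price of Dependence: A Sharp Theory of Stability and Non-I.I.D. Generalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable learner generalises on independent data. On a dependent token stream it need not, because later tokens can reveal the token it is asked to predict. We determine this cost without assuming mixing, stationarity or a model class. It is the source's *in-context gain* $\mathcal I$: the log-loss that an optimal predictor saves on the rest of the stream by reading what came before. First, for every individual source, the best constant relating the squared generalisation gap to a learner's average instability is $\mathcal I$, up to a logarithmic factor and an additive constant. Next, for $\beta$-uniformly stable learners, we find the worst-case gap up to universal constants. We also prove that stability guarantees generalisation on all stationary sources if and only if $\beta=O(1/N)$, where $N$ is the stream length. Finally, a stable language model that fits its training stream generates accurate continuations up to length $(\beta(1+\mathcal I))^{-2/3}$, and this length is optimal.

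## 1 Introduction

In-context learning (ICL) is possible only when tokens are dependent. Algorithmic stability, one of the main tools for explaining generalisation without counting parameters, works because samples are independent: one training point can be resampled while the others stay fixed (Bousquet & Elisseeff, 2002). In a token stream, resampling one token may change everything after it.

Wang et al. (2026) brought these subjects together. They asked how stability controls next-token generalisation on non-i.i.d. data, and how long a trained model can generate before its errors take over. The usual approach to dependence assumes that the source mixes, that is, forgets its past. This excludes the persistent dependence that ICL exploits.

We answer both questions for arbitrary sources. The quantity that governs overfitting by stable learners turns out to be the amount of in-context learning that the source permits. Our main contributions are:

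**A Characterisation for Every Source:** We assign to any learner a *masking energy* $V$, which measures how much its predictions move on average when training segments are masked. Theorem 1 shows: 1) the expected gap is $O(\sqrt{V(1+\mathcal I)})$; 2) on each source with $\mathcal I\ge2$, some learner attains this up to a logarithm. No other measure of dependence can therefore substantially improve this inequality on any such source.

**Sharp Bounds under Uniform Stability:** Theorems 2–4 show: 1) for any nonnegative loss, the square roots of the expected risk and expected training loss differ by at most $\sqrt{\beta(1+\mathcal I)}$; 2) the high-probability counterpart is optimal in all parameters, and one bit of memory already changes the dependence on stability from $\beta$ to $\sqrt\beta$; 3) $\beta=O(1/N)$ is exactly the condition for generalisation on all stationary sources.

**Error Accumulation:** Theorem 5 shows that a stable model which fits the stream approaches the Bayes in-context predictor. Its generation error grows at most linearly in the length, with optimal slope $(\beta(1+\mathcal I))^{2/3}$.

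Table 1: Scope of generalisation analyses.

| | Dependent data | Mixing free | Stability based | Lower bound for each source |
|---|---|---|---|---|
| Nguyen-Cung & Nguyen (2026a;b) | ✗ | – | ✓ | ✗ |
| Mohri & Rostamizadeh (2010); Fu et al. (2023) | ✓ | ✗ | ✓ | ✗ |
| Lotfi et al. (2024) | ✓ | ✓ | ✗ | ✗ |
| Kavian et al. (2026) | ✓ | ✗ | ✗ | ✗ |
| Wang et al. (2026), see Remark 2 | ✓ | ✓ | ✓ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

## 2 Related Work

For independent data, the work of Feldman & Vondrák (2018; 2019) and Bousquet et al. (2020) recently culminated in the sharp rate $\min\{1,\beta\log(1/\delta)+\sqrt{\log(1/\delta)/N}\}$ (Nguyen-Cung & Nguyen, 2026a;b; Dewasurendra, 2026). Extensions to dependent data use mixing coefficients (Mohri & Rostamizadeh, 2010; Kuznetsov & Mohri, 2017; Fu et al., 2023). Nakul et al. (2026) combine stability with window deletion to estimate next-step error. Kavian et al. (2026) bound next-token generalisation on Markov data by a mixing time and the information stored in the model. Mixing can be avoided by restricting sequential complexity (Kuznetsov & Mohri, 2015) or description length (Lotfi et al., 2024). We use the same sequential risk as these last two works, with neither restriction.

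Mutual information between past and future is known as predictive information or excess entropy (Bialek et al., 2001; Crutchfield & Feldman, 2003). Measurements on language suggest that it grows as a sublinear power of length (Chen et al., 2025). The closest use of it to ours is by Sharan et al. (2018), who apply the chain rule to bound the cost of forgetting the distant past. Our Lemma 1(a) is the corresponding identity for seeing the distant future. Foster et al. (2024) analyse error accumulation for log-loss minimisation over a restricted class, using independent trajectories. Theorem 5 concerns a single stream and arbitrary stable learners.

## 3 Problem Setup

### 3.1 Sources and Next-Token Risk

A *source* is any law $P$ of a stream $S=(Z_1,\dots,Z_N)$ over a finite vocabulary $\mathcal V$. A token may stand for a whole prompt–response pair. Write $P_i=P(\cdot\mid Z_{<i})$ for the conditional law of $Z_i$, and $P_ig=\sum_yP_i(y)g(y)$. Conditional laws at contexts of probability zero are fixed arbitrarily.

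A *learner* maps a stream $s$ and an independent seed $\xi$ to a model $\mathcal T_s$. It comes with a loss $\ell(\mathcal T;u,y)$ for token $y$ after context $u$. Put $f_i(s,y)=\mathbb E_\xi\,\ell(\mathcal T_s;s_{<i},y)$, assumed finite. The training loss and the risk are

$$\hat{\mathcal L}=\frac1N\sum_{i=1}^Nf_i(S,Z_i),\qquad \mathcal L=\frac1N\sum_{i=1}^NP_if_i(S,\cdot).$$

The risk tests the trained model on a fresh token at each observed context. The risk on any other target equals $\mathcal L$ plus a discrepancy term that measures distribution shift. We study the gap $\mathcal L-\hat{\mathcal L}$, which measures overfitting. Section 4.4 treats fresh multi-token continuations.

### 3.2 Transformers Trained with Mini-batch Gradient Descent

Our theorems are not tied to an architecture, but the following example is useful. Place a start token at position $0$, and embed each token–position pair as a fixed vector $x_t$ of norm at most $B$. Each of $L$ layers applies

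$$x_t\leftarrow x_t+\sum_{m=1}^{N_a}O_mV_m\sum_{u\le t}\operatorname{softmax}_{u\le t}\big(\langle Q_mx_t,K_mx_u\rangle\big)x_u,\qquad x_t\leftarrow x_t+W_2\,\varsigma(W_1x_t),$$

where $\varsigma(0)=0$ and $|\varsigma'|,|\varsigma''|\le B$. Token $i$ is predicted by $\operatorname{softmax}(Ux_{i-1})$, under log-loss.

Training starts from a data-independent point and takes gradient steps of sizes $\eta_1,\dots,\eta_Q$ on independent, uniformly random batches of positions. All matrices are kept at spectral norm at most $B$ by Euclidean projection.

## 4 Theoretical Analysis

### 4.1 Algorithmic Stability

Let $S^{i,k}$ be $S$ with positions $i,\dots,\min\{i+k-1,N\}$ replaced by a mask $\bot\notin\mathcal V$. A learner with no rule for masks reads $\bot$ as a fixed token.

**Definition 1** (Masking energy). *Let $D_{i,k}(y)=f_i(S,y)-f_i(S^{i,k},y)$ and $R=\lceil\log_2N\rceil$. Define*

$$\omega(k)^2=\frac1{2N}\sum_{i=1}^N\mathbb E\big[D_{i,k}(Z_i)^2+P_iD_{i,k}^2\big],\qquad V=\sum_{r=0}^R2^{-r}\omega(2^r)^2.$$

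This is an average-case quantity, defined for every learner. Its worst-case counterpart is the following.

**Definition 2** (Uniform stability). *A learner is $\beta$-stable if, whenever $s$ and $s'$ differ in one token,*

$$\mathbb E_\xi\sup_{u,y}|\ell(\mathcal T_s;u,y)-\ell(\mathcal T_{s'};u,y)|\le\beta.$$

For losses in $[0,1]$, this gives $\omega(k)\le\min\{1,\beta k\}$ and hence $V\le4\beta$. Although each token enters every later training context, small $\beta$ is attainable with full attention (Appendix H).

**Proposition 1.** *The learner of Section 3.2 is $\beta$-stable with*

$$\beta\le Ce^{C\sum_q\eta_q}\,\frac{\log^L(eN)}N,$$

*where $C$ depends only on $B$, $L$ and $N_a$.*

### 4.2 In-context Gain

**Definition 3.** *Let*

$$\iota_j=\log\frac{P(Z_{\ge j}\mid Z_{<j})}{P(Z_{\ge j})},\qquad I_j=\mathbb E\iota_j=I(Z_{<j};Z_{\ge j}),\qquad\bar\iota=\frac1N\sum_{j=1}^N\iota_j.$$

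*The in-context gain is $\mathcal I=\mathbb E\bar\iota$. Its exponential version is $\mathcal J=\max_j\log\mathbb Ee^{\iota_j}\ge\mathcal I$.*

Thus $\iota_j$ is the log-loss that the Bayes predictor saves on $Z_{\ge j}$ when it is given the prompt $Z_{<j}$.

**Lemma 1.**

*(a) The numbers $\alpha_k=\frac1N\sum_iI(Z_i;Z_{\ge i+k}\mid Z_{<i})$, $k\ge1$, are nonincreasing, vanish for $k\ge N$, and sum to $\mathcal I$.*

*(b) $\mathbb Ee^{\iota_j}\le\sum_v\max_uP(Z_{\ge j}=v\mid Z_{<j}=u)$, with $u$ ranging over possible prefixes. Any hidden Markov source with $K$ states has $\mathcal J\le\log K$, even if it is time-inhomogeneous or reducible.*

*(c) For a stationary source, the Bayes loss $h_t=-\mathbb E\log P_t(Z_t)$ decreases to a limit $h_\infty$, and*

$$\mathcal I=\frac1N\sum_{s<t\le N}(h_s-h_t)\le\sum_{t\le N}(h_t-h_\infty)=o(N).$$

Up to sign, $h_s-h_t$ is the ICL score of Olsson et al. (2022), evaluated for the Bayes predictor.

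### 4.3 Generalisation Error Analysis

Define the *price of dependence* $\Gamma(P)$ as the least constant such that

$$\big(\mathbb E[\mathcal L-\hat{\mathcal L}]\big)^2\le\Gamma(P)\,V$$

for every learner and loss. By rescaling, restricting losses to $[0,1]$ does not change it. Our first theorem determines this constant (Appendix C).

**Theorem 1.** *For every source,*

$$\frac{\mathcal I-1}{24\log(eN|\mathcal V|)}\le\Gamma(P)\le53(1+\mathcal I).$$

*If all nonzero next-token probabilities are at least $p$, then also $\Gamma(P)\ge\mathcal I/(12\log(e/p))$.*

Uniform stability gives fast rates and exponential tails as well (Appendix D). From now on write

$$\kappa=\beta(1+\mathcal I).$$

**Theorem 2.** *Consider any source and any $\beta$-stable learner.*

*(a) For a nonnegative loss, with no upper bound assumed,*

$$\Big|\sqrt{\mathbb E\mathcal L}-\sqrt{\mathbb E\hat{\mathcal L}}\Big|\le\sqrt\kappa.$$

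*(b) For a loss in $[0,1]$ and any fixed $\lambda>0$, with probability at least $1-\delta$,*

$$(1-e^{-\lambda})(\mathcal L-\beta)\le\lambda\hat{\mathcal L}+\beta\bar\iota+\Big(\beta+\frac1N\Big)\log\frac1\delta.$$

*(c) For a loss in $[0,1]$, we have $\mathbb E|\mathcal L-\hat{\mathcal L}|\le2\beta+2\sqrt{2\beta(\mathcal I+2)+2/N}$. Moreover, with probability at least $1-\delta$,*

$$|\mathcal L-\hat{\mathcal L}|\le\beta+\sqrt{2\beta\mathcal J+\Big(4\beta+\frac2N\Big)\log\frac3\delta}.$$

These bounds are attained (Appendix E).

**Theorem 3.** *Let $N\ge9$, $\beta\ge1/N$, $J\ge1$ and $0<\delta\le1/100$. There are a binary source with $\mathcal J\le J$ and a $\beta$-stable learner with losses in $[0,1]$ such that, with probability greater than $\delta$,*

$$\mathcal L-\hat{\mathcal L}\ge c\min\Big\{1,\sqrt{\beta\big(J+\log(1/\delta)\big)}\Big\}.$$

*There is also such a pair with $\mathbb E[\mathcal L-\hat{\mathcal L}]\ge c\min\{1,\sqrt{\beta J}\}$. Here $c>0$ is universal.*

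**Remark 1.** The term $\sqrt{\beta\log(1/\delta)}$ is attained with $\mathcal J\le\log2$. At $\beta=N^{-1/2}$, one bit of memory therefore slows the rate from $N^{-1/2}$ to $N^{-1/4}$. The rate of Feldman & Vondrák (2018), since improved for independent data, is exactly right for these sources.

**Remark 2.** Appendix D of Wang et al. (2026) derives a gap of order $\beta+N^{-1/2}$ for dependent data from stability and boundedness. These two properties alone do not suffice. With $\beta=1/N$ and $J=N$, the first construction in Appendix E has a constant gap on every stream that can occur. Its loss depends on the test example only through the pair (position, token). Its fresh-token risk does not depend on the training stream, so further averaging over that stream does not help.

Stationarity rules out this example, and it does so at an exact threshold (Appendix F).

**Theorem 4.** *For a positive sequence $(\beta_N)$, the following are equivalent.*

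1. *$\beta_N=O(1/N)$.*
2. *On every stationary finite-vocabulary source, every sequence of $\beta_N$-stable learners with losses in $[0,1]$ satisfies $\mathbb E|\mathcal L-\hat{\mathcal L}|\to0$.*

*If (1) fails, then (2) fails on an ergodic source with eight tokens: along a subsequence, $\hat{\mathcal L}\to0$ while $\mathcal L=1/2$.*

### 4.4 Error Accumulation Analysis

Now let models be positive conditional distributions, with $\ell(\mathcal T;u,y)=-\log\mathcal T(y\mid u)$. Define the excess training loss and the distance to the Bayes predictor by

$$\varepsilon=\Big(\mathbb E\hat{\mathcal L}+\frac1N\mathbb E\log P(S)\Big)_+,\qquad\mathcal R=\frac1N\sum_i\mathbb E\,\mathrm{KL}\big(P_i\,\|\,\mathcal T_S(\cdot\mid Z_{<i})\big).$$

Given the prompt $Z_{<i}$, let $P_i^H$ be the true law of the next $\min\{H,N-i+1\}$ tokens. Let $\mathcal T_i^H$ be their law when $\mathcal T_S$ samples them, conditioning on its own outputs. The generation error is

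$$\mathcal E_H=\frac1N\sum_i\mathbb E\,\mathrm{TV}(P_i^H,\mathcal T_i^H)^2.$$

**Theorem 5.** *For every source, every $\beta$-stable learner and $1\le H\le N$,*

$$\mathcal R\le2\varepsilon+34\kappa+10\kappa^{2/3},\qquad\mathcal E_H\le300H(\varepsilon+\kappa^{2/3}).$$

*Conversely, let $1\le J\le1/\beta$ and $N\ge27/\beta$. There are a binary source with $\mathcal I\le J$ and a $\beta$-stable learner with $\varepsilon=0$ such that*

$$\mathcal E_H\ge c\min\{1,H(\beta J)^{2/3}\}\quad\text{for all }1\le H\le N.$$

The proof is in Appendix G.

**Remark 3.** Wang et al. (2026) recommend a logarithmic generation length, for deterministic feedback of vector tokens under squared loss. With sampling and log-loss, Theorem 5 gives polynomial lengths on the first two families in Table 2.

Table 2: Guarantees when $\beta=O(1/N)$. The last column assumes $\varepsilon=0$.

| Source | Expected gap, bounded loss | Expected risk if $\hat{\mathcal L}=0$ | Lengths with $\mathcal E_H\to0$ |
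|---|---|---|---|
| $K\ge2$ hidden states, no mixing | $O(\sqrt{\log K/N})$ | $O(\log K/N)$ | $o((N/\log K)^{2/3})$ |
| Stationary, $h_t-h_\infty=O(t^{-\zeta})$, $0<\zeta<1$ | $O(N^{-\zeta/2})$ | $O(N^{-\zeta})$ | $o(N^{2\zeta/3})$ |
| Any stationary source | $o(1)$ | $o(1)$ | every fixed length |

## 5 Conclusion

The information that makes a stream learnable in context also determines how much a stable learner can overfit it. This gives sharp gap bounds, an exact stability threshold for stationary sources, and an optimal generation length. Our lower bounds use purpose-built learners, so they describe what stability alone can guarantee, and a particular architecture may do better. Distribution shift still requires a discrepancy term. We have run no experiments, and measuring the masking energy of trained language models is a natural next step.

# Appendix

## A Notations and Standard Facts

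Logarithms are natural, $d$ is Hamming distance, and $c$ denotes positive universal constants. We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, the bound $\sum(\sqrt\mu-\sqrt\nu)^2\le\mathrm{KL}(\mu\|\nu)$, and two further facts.

**Extension (McShane).** Let $\chi:\mathcal G\to\{\pm1\}$, where $\mathcal G\subset\mathcal V^N$. Suppose streams with different values are at distance at least $D$. Then

$$\hat\chi(s)=\max\{-1,\,1-2d(s,\chi^{-1}(1))/D\}$$

is a $(2/D)$-Lipschitz extension to $\mathcal V^N$ with values in $[-1,1]$.

**Codes (Gilbert–Varshamov).** Let $\mathrm{vol}(m,D)=\sum_{t<D}\binom mt$. A maximal subset of $\{\pm1\}^m$ with pairwise distances at least $D$ has at least $2^m/\mathrm{vol}(m,D)$ elements. Hoeffding's inequality gives $\mathrm{vol}(8b,2b)\le2^{8b}e^{-b}$. Hence there is an encoding $\mathrm{Enc}:\{\pm1\}^b\to\{\pm1\}^{8b}$ with minimum distance at least $2b$.

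## B Proof Sketch and Proof of Lemma 1

**Step 1: Decomposing the loss.** We split the loss at position $i$ into pieces that see only the context and the stream beyond some later position. Stability makes these pieces small.

**Step 2: Bounding the information.** Each piece can overfit only through what that distant suffix reveals about $Z_i$. These amounts sum to $\mathcal I$.

**Step 3: Lower bounds.** We exploit the same information, using likelihood ratios for Theorem 1 and error-correcting codes for Theorems 3–5.

*Proof of Lemma 1.* (a) Monotonicity is data processing, and the suffix is empty when $k\ge N$. By the chain rule,

$$N\sum_k\alpha_k=\sum_j\sum_{i<j}I(Z_i;Z_{\ge j}\mid Z_{<i})=\sum_jI_j.$$

(b) We have $\mathbb Ee^{\iota_j}=\sum_v\sum_uP(u\mid v)P(v\mid u)\le\sum_v\max_uP(v\mid u)$. If past and future are independent given a state $w$ with $K$ values, then $P(v\mid u)\le\sum_wP(v\mid w)$. Summing over $v$ gives at most $K$.

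(c) Stationarity makes $h_t$ nonincreasing, and any $m$ consecutive tokens have entropy $h_1+\dots+h_m$. Hence $I_j=\sum_{s<j}(h_s-h_{s+N-j+1})$. Summing over $j$ counts each pair $s<t\le N$ once. The inequality follows from $h_t\ge h_\infty$, and the $o(N)$ bound from Cesàro convergence. ∎

## C The Price of Dependence (Proof of Theorem 1)

Let $\tau$ be uniform on $\{1,\dots,N\}$ and independent of $S$. Given $(\tau,S)$, draw $Z'\sim P_\tau$. For a function $g(i,S,y)$, put

$$\mathrm{gap}(g)=\mathbb E[g(\tau,S,Z')-g(\tau,S,Z_\tau)],\qquad\|g\|^2=\tfrac12\mathbb E[g(\tau,S,Z')^2+g(\tau,S,Z_\tau)^2].$$

Then $|\mathrm{gap}(g)|\le2\|g\|$.

Let $\mu_k$ be the law of $(\tau,Z_{<\tau},Z_{\ge\tau+k},Z_\tau)$. Let $\nu_k$ be the law of the same tuple with $Z'$ in the last place. By definition, $\mathrm{KL}(\mu_k\|\nu_k)=\alpha_k$.

### C.1 Upper Bound

Suppose $g(i,S,y)$ depends on $S$ only through $(Z_{<i},Z_{\ge i+k})$. Cauchy–Schwarz gives

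$$|\mathrm{gap}(g)|=\Big|\sum g\,(\sqrt{\nu_k}+\sqrt{\mu_k})(\sqrt{\nu_k}-\sqrt{\mu_k})\Big|\le2\|g\|\sqrt{\alpha_k}.\tag{1}$$

We telescope over dyadic scales, as Bousquet et al. (2020) do for independent data. Let $f(i,S,y)=f_i(S,y)$ and $g_r(i,S,y)=f_i(S^{i,2^r},y)$. Write $\omega_r=\omega(2^r)=\|f-g_r\|$. Then

$$f=(f-g_0)+\sum_{r<R}(g_r-g_{r+1})+g_R.$$

Inequality (1) applies to $g_r-g_{r+1}$ with $k=2^r$. It also shows that $\mathrm{gap}(g_R)=0$. By Lemma 1(a), $\sum_r2^r\alpha_{2^r}\le2\mathcal I$. Therefore

$$\begin{aligned}|\mathrm{gap}(f)|&\le2\omega_0+2\sum_{r<R}(\omega_r+\omega_{r+1})\sqrt{\alpha_{2^r}}\\&\le2\sqrt V+2(1+\sqrt2)\sqrt V\sqrt{2\mathcal I}\;\le\;(2+7\sqrt{\mathcal I})\sqrt V.\end{aligned}$$

Finally, $\mathrm{gap}(f)=\mathbb E[\mathcal L-\hat{\mathcal L}]$ and $(2+7\sqrt{\mathcal I})^2\le53(1+\mathcal I)$.

### C.2 An Extremal Learner

For $0\le r<R$ and $k=2^r$, define

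$$\psi_r=\frac{\nu_k-\mu_k}{\nu_k+\mu_k},\qquad\Delta_r=\sum\frac{(\nu_k-\mu_k)^2}{\nu_k+\mu_k},\qquad A=\sum_{r<R}2^r\Delta_r.$$

Set $\psi_r=0$ off the support, and in particular on arguments containing $\bot$. Then $\mathrm{gap}(\psi_r)=\Delta_r$ and $\|\psi_r\|^2=\Delta_r/2$.

Take the learner that stores $s$, with loss

$$\ell(s;u,y)=\sum_{r<R}2^r\psi_r(i,u,s_{\ge i+2^r},y),\qquad i=|u|+1.$$

Its expected gap is $A$.

Masking $2^t$ tokens from position $i$ leaves the terms with $r\ge t$ unchanged. The terms with $r<t$ become zero: their suffix either contains $\bot$ or is empty, and $\psi_r$ vanishes on empty suffixes. Hence

$$2^{-t/2}\omega_t\le\sum_{r<t}2^{-(t-r)/2}\sqrt{2^r\Delta_r/2}.$$

Young's convolution inequality gives $V\le(1+\sqrt2)^2A/2\le3A$. Thus $\Gamma(P)\ge A/3$.

### C.3 Comparing $A$ with $\mathcal I$

Let $\Phi(x)=x\log x-x+1$, so that $\alpha_k=\sum\nu_k\Phi(\mu_k/\nu_k)$. For $M\ge1$ and $0\le x\le M$,

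$$\Phi(x)\le4\log(eM)\frac{(x-1)^2}{x+1}.$$

For $x\le3$ this follows from $\Phi(x)\le(x-1)^2$. For $x>3$ it follows from $\Phi(x)\le x\log x$ and $(x-1)^2/(x+1)\ge x/3$.

At a point $(i,u,v,y)$ we have $\mu_k/\nu_k\le1/P(y\mid u)$. Since $x\log(1/x)\le\sqrt x$, the points where $\mu_k/\nu_k>M$ contribute at most

$$\mathbb E\sum_{y:\,P_\tau(y)<1/M}P_\tau(y)\log\frac1{P_\tau(y)}\le\frac{|\mathcal V|}{\sqrt M}$$

to $\alpha_k$. Taking $M=(N|\mathcal V|)^2$ gives $\alpha_{2^r}\le8\log(eN|\mathcal V|)\Delta_r+1/N$. By monotonicity,

$$\mathcal I\le\sum_{k=1}^{N-1}\alpha_{2^{\lfloor\log_2k\rfloor}}\le1+8\log(eN|\mathcal V|)A.$$

If all nonzero next-token probabilities are at least $p$, take $M=1/p$ instead. There is then no remainder, and $\mathcal I\le4\log(e/p)A$. Both lower bounds follow from $A\le3\Gamma(P)$. ∎

## D Generalisation Error Bound (Proof of Theorem 2)

Call a family $(f_i)$ *$\beta$-regular* if changing one $s_j$ with $j\ge i$ changes $f_i(s,y)$ by at most $\beta$. The dependence on $s_{<i}$ is unrestricted. A $\beta$-stable learner gives such a family. We prove the theorem for all nonnegative $\beta$-regular families, and we allow different finite alphabets at different positions. We may assume $\beta>0$.

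### D.1 Decomposition

For $i\le j\le N+1$, let $m_{ij}(s,y)$ be the minimum of $f_i(s,y)$ over the coordinates $s_i,\dots,s_{j-1}$. In particular $m_{ii}=f_i$. Put $d_{ij}=m_{ij}-m_{i,j+1}$ and $r_i=m_{i,N+1}$. Then

$$f_i=d_{ii}+\sum_{j=i+1}^Nd_{ij}+r_i.\tag{2}$$

Regularity gives $0\le d_{ij}\le\beta$. The function $d_{ij}$ depends only on $(s_{<i},s_{\ge j},y)$. The function $r_i\ge0$ depends only on $(s_{<i},y)$.

Fix a real $\lambda$, put $\varphi=1-e^{-\lambda}$, and define

$$X_j(Z_{<j},Z_{\ge j})=\frac1\beta\sum_{i<j}\big[\varphi P_id_{ij}-\lambda d_{ij}(Z_i)\big].$$

Here $P_i$ and the evaluation at $Z_i$ act on the argument $y$.

We combine an exponential inequality in the style of Catoni (2007) with a change of measure by information density (Hellström & Durisi, 2020). Freeze the second argument of $X_j$ at a value $v$. Then $d_{ij}(\cdot)$ is determined by $Z_{<i}$. Convexity gives $e^{-\lambda x}\le1-\varphi x$ on $[0,1]$, so

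$$P_ie^{-\lambda d_{ij}/\beta}\le e^{-\varphi P_id_{ij}/\beta}.$$

Successive conditioning yields $\mathbb Ee^{X_j(Z_{<j},v)}\le1$. Consequently

$$\mathbb Ee^{X_j-\iota_j}\le\sum_{u,v}P(Z_{<j}=u)P(Z_{\ge j}=v)e^{X_j(u,v)}\le1.\tag{3}$$

### D.2 Part (a)

Let $x=\frac1N\mathbb E\sum_{i<j}P_id_{ij}$ and $\hat x=\frac1N\mathbb E\sum_{i<j}d_{ij}(Z_i)$. By (3) and Jensen's inequality, $\mathbb EX_j\le I_j$. Summing over $j$ and using $\lambda\le e^\lambda-1$ gives

$$(1-e^{-\lambda})x-(e^\lambda-1)\hat x\le\beta\mathcal I.$$

The supremum of the left side over real $\lambda$ is $(\sqrt x-\sqrt{\hat x})^2$.

By (2), $\mathbb E\mathcal L=z+x+w$ and $\mathbb E\hat{\mathcal L}=\hat z+\hat x+w$. Here $z,\hat z\in[0,\beta]$ come from the $d_{ii}$. The term $w\ge0$ comes from the $r_i$, and it is common to both because $\mathbb EP_ir_i=\mathbb Er_i(Z_i)$. The triangle inequality in $\mathbb R^3$ gives

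$$\Big(\sqrt{\mathbb E\mathcal L}-\sqrt{\mathbb E\hat{\mathcal L}}\Big)^2\le(\sqrt z-\sqrt{\hat z})^2+(\sqrt x-\sqrt{\hat x})^2\le\beta+\beta\mathcal I.$$

### D.3 Parts (b) and (c)

Now let $f_i\le1$ and $\lambda>0$. As above, $X_0=\sum_i[\varphi P_ir_i-\lambda r_i(Z_i)]$ satisfies $\mathbb Ee^{X_0}\le1$. By (3) and convexity,

$$W=\frac{X_0+\beta\sum_{j=1}^N(X_j-\iota_j)}{1+N\beta}\quad\text{satisfies}\quad\mathbb Ee^W\le1.$$

By (2), $X_0+\beta\sum_jX_j\ge N[\varphi(\mathcal L-\beta)-\lambda\hat{\mathcal L}]$. Hence

$$\varphi(\mathcal L-\beta)\le\lambda\hat{\mathcal L}+\beta\bar\iota+(\beta+1/N)W.$$

Markov's inequality proves (b).

Since $\lambda-\lambda^2/2\le\varphi\le\lambda$ and $\mathcal L\le1$, we also obtain

$$\mathcal L-\hat{\mathcal L}\le\beta+\frac\lambda2+\frac{\beta\bar\iota+(\beta+1/N)W}\lambda.\tag{4}$$

Applying this to $1-f_i$ bounds $\hat{\mathcal L}-\mathcal L$, with another variable $W'$.

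Convexity gives $\mathbb Ee^{\bar\iota}\le e^{\mathcal J}$. So, with probability at least $1-\delta$, each of $W$, $W'$ and $\bar\iota-\mathcal J$ is at most $\log(3/\delta)$. The best deterministic $\lambda$ gives the tail bound in (c).

For the expectation, $\mathbb EW_+\le\mathbb Ee^W\le1$. Also $\mathbb Ee^{-\bar\iota}\le1$, so $\mathbb E\bar\iota_+\le\mathcal I+1$. Take positive parts and expectations in (4), optimise $\lambda$, and add the two directions. ∎

## E Lower Bounds (Proof of Theorem 3)

### E.1 A Family of Sources

Let $k$ be odd and $9bk\le N$. The binary source $P_{b,k}$ consists of $\lfloor N/(9bk)\rfloor$ independent episodes, padded with $+1$. Each episode has two parts:

1. $b$ *groups*, each consisting of $k$ independent fair signs.
2. The encoding $\mathrm{Enc}$ of the $b$ group majorities, with each code symbol repeated $k$ times.

There are $m\ge N/(18k)$ groups in total. Write $T_g$ for the sum of group $g$ and $\sigma_g$ for its sign. We need three properties.

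**Small gain.** Suppose $F$ group positions lie at or after $j$. The suffix is determined by these $F$ signs and the $b$ majorities of the current episode. It therefore has at most $2^{F+b}$ values, each of conditional probability at most $2^{-F}$. Lemma 1(b) gives $\mathcal J\le b\log2$.

**Stable decoding.** Two streams in the support with different $\sigma_g$ are at distance at least $2bk$. Hence $\sigma_g$ has a $1/(bk)$-Lipschitz extension $\hat\sigma_g$.

**Large margins.** The $|T_g|$ are i.i.d. and independent of the uniform vector $\sigma$. Since $\mathbb ET_g^2=k$ and $\mathbb ET_g^4\le3k^2$, Hölder's inequality gives $\mathbb E|T_g|\ge\sqrt{k/3}$. By the Paley–Zygmund inequality, for any $m'$ groups,

$$\Pr\Big(\sum|T_g|\ge\frac{m'}2\sqrt{k/3}\Big)\ge\frac1{12}.\tag{5}$$

### E.2 Parameters and Learner

We may assume $\beta\le1$. Given $x\ge1$, let

$$D=\max\{1,\lfloor1/(9\beta)\rfloor\},\qquad b=\min\{\lfloor x\rfloor,D\}.$$

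Let $k$ be the largest odd integer not exceeding $D/b$, and put $a=\beta bk$. Since $1/(18\beta)\le D\le1/\beta$ and $D/3\le bk\le D$,

$$9bk\le N,\qquad\tfrac1{54}\le a\le1,\qquad1/k\ge\min\{1,\beta x/2\}.$$

Given $1/(bk)$-Lipschitz functions $\hat\chi_g$ with values in $[-1,1]$, use the loss $(1-a\hat\chi_g(s)y)/2$ at positions in group $g$, and zero elsewhere. This learner is $\beta$-stable. Group tokens are fair given their past, so

$$\mathcal L-\hat{\mathcal L}=\frac a{2N}\sum_g\hat\chi_g(S)T_g.\tag{6}$$

### E.3 The Information Term

Take $x=J$, the source $P_{b,k}$, and $\hat\chi_g=\hat\sigma_g$. The sum in (6) is then $\sum_g|T_g|\ge0$. By (5), with probability at least $1/12$ the gap is at least

$$c/\sqrt k\ge c\min\{1,\sqrt{\beta J}\}.$$

This also proves the claim about expectations. When $\beta=1/N$ and $J=N$, we have $k=1$ and $|T_g|=1$, as used in Remark 2.

### E.4 The Confidence Term

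We use random ball carving (Calinescu et al., 2004; Mendel & Naor, 2007). It plays the role of the independent-data tail construction of Dewasurendra (2026).

**Lemma 2.** *For integers $m,b\ge1$, there are a set $E\subset\{\pm1\}^m$ of density at least $4^{-b}$ and a map $\chi:E\to\{\pm1\}^m$ such that $d(\sigma,\chi(\sigma))\le m/4$, and $\chi(\sigma)=\chi(\sigma')$ whenever $d(\sigma,\sigma')\le b$.*

*Proof.* Let $r=\lfloor m/4\rfloor$ and order the cube uniformly at random. Let $\chi(\sigma)$ be the first point within distance $r+b$ of $\sigma$. Put $\sigma$ in $E$ if that point is within distance $r$.

Suppose $\sigma,\sigma'\in E$ are within distance $b$. Then $\chi(\sigma)$ is a candidate for $\sigma'$, and conversely, so the two points coincide.

For $r\le t<m$, increasing the radius from $t$ to $t+1$ multiplies the volume of a ball by at most

$$1+\binom m{t+1}\Big/\binom mt=\frac{m+1}{t+1}\le4.$$

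Thus $\Pr(\sigma\in E)\ge4^{-b}$ for every $\sigma$, and some ordering has the required density. ∎

Take $x=\log_4(1/(25\delta))\ge\max\{1,c\log(1/\delta)\}$, and choose $b,k,a$ as in E.2. This time use the source $P_{1,k}$, which has $\mathcal J\le\log2$ and $m\ge N/(18k)$ groups.

Consider two streams in the support whose majority vectors lie in $E$ and have different images under $\chi$. They differ in more than $b$ majorities, and hence in at least $2bk$ tokens. So each coordinate of $\chi$ has a $1/(bk)$-Lipschitz extension $\hat\chi_g$ to all streams.

Condition on $\sigma\in E$. The sum in (6) is $\sum_g\pm|T_g|$, with at most $m/4$ minus signs. Pair each negative term with a positive one. The sum of the paired terms is symmetric, so it is nonnegative with probability at least $1/2$. At least $m/2$ positive terms remain. They are independent of the paired terms, and (5) applies to them. Therefore

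$$\mathcal L-\hat{\mathcal L}\ge c\min\{1,\sqrt{\beta\log(1/\delta)}\}$$

with probability at least $4^{-b}/24>\delta$. The better of the two constructions proves the theorem. ∎

## F Stationary Sources (Proof of Theorem 4)

Lemma 1(c) and Theorem 2(c) show that (1) implies (2). For the converse, suppose $\limsup N\beta_N=\infty$. We construct a source whose fresh bits can be recovered robustly from the surrounding stream. It is a quantitative relative of the bilaterally deterministic processes of Ornstein & Weiss (1975).

**Check words.** Choose $N_1<N_2<\cdots$ as follows. Put $D_r=\lceil1/\beta_{N_r}\rceil$, let $m_r$ be the power of two in $(N_r/(2r),N_r/r]$, and put $m_r'=2^{-r}m_r$. Require

$$m_r\ge2^r,\qquad\mathrm{vol}(m_r,D_r)^2\le2^{m_r'}.$$

This is possible because $D_r/N_r$ can be made arbitrarily small, and $\log\mathrm{vol}(m,D)=o(m)$ when $D=o(m)$.

Greedily colour $\{\pm1\}^{m_r}$ with $\mathrm{vol}(m_r,D_r)$ colours, so that distinct words at distance less than $D_r$ get different colours. By Appendix A, the colours can be represented by words of length $m_r'$ at pairwise distance at least $D_r$. This gives a map $\pi_r$ with

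$$d(x,x')+d(\pi_r(x),\pi_r(x'))\ge D_r\qquad(x\ne x').\tag{7}$$

**The source.** Let $(X_t)_{t\in\mathbb Z}$ be independent fair signs, and let $U$ be an independent uniform 2-adic integer. The *level* of time $t$ is $1+v_2(t+U)$, where $v_2$ is the 2-adic valuation. Almost surely all levels are finite.

An *$r$-block* is an interval of length $m_r$ starting at a time $t\equiv-U\pmod{m_r}$. It contains exactly $m_r'$ times of level $r$. At these times, let $Y_t$ spell out the image under $\pi_r$ of the $X$-word of the preceding $r$-block. Let $W_t$ be the parity of the level of $t$, and set

$$Z_t=(X_t,Y_t,W_t).$$

This process is a factor of the product of a Bernoulli shift and the ergodic rotation $U\mapsto U+1$. It is therefore stationary and ergodic. Since $Z_{<i}$ is a function of $U$ and $(X_t)_{t<i}$, the sign $X_i$ is fair given $Z_{<i}$.

**Synchronisation.** Any $2^{n+1}$ consecutive values of $W$, with their time indices, determine $U\bmod2^n$. To see this, suppose inductively that $U\bmod2^{n-1}$ is known. We can then identify the times of level at least $n$. The window contains a time of level $n+1$, so one of the identified times has $W_t\not\equiv n\pmod2$. Any such time has level greater than $n$, which means $U\equiv-t\pmod{2^n}$.

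**The learner.** Let $N=N_r$ and $2m_r<i\le N-2m_r$. For a context $u$ of length $i-1$, let $\mathcal G_u$ be the set of streams in the support that begin with $u$. By synchronisation, these streams share their $r$-blocks and their times of level $r$.

The $r$-block containing $i$ and the next $r$-block both lie in $[1,N]$. By (7), members of $\mathcal G_u$ with different $X_i$ are at distance at least $D_r$. Let $\hat X_u$ be a $(2/D_r)$-Lipschitz extension of $X_i$ from $\mathcal G_u$. For all other contexts and stream lengths, set $\hat X_u=0$.

Charge the loss $(1-\hat X_u(s)x)/2$ for a token with first coordinate $x$. At length $N_r$, this learner has stability $1/D_r\le\beta_{N_r}$. It has $\mathcal L=1/2$, whereas $\hat{\mathcal L}\le2m_r/N_r\le2/r$. ∎

## G Error Accumulation Analysis (Proof of Theorem 5)

### G.1 One-Step Error

Consider the excess loss $\log\big(P(y\mid s_{<i})/\mathcal T_s(y\mid s_{<i})\big)$, set to zero where $P(y\mid s_{<i})=0$. Its positive and negative parts, averaged over the seed, are $\beta$-regular families. Let $a_\pm$ be their expected risks and $\hat a_\pm$ their expected training losses. Then

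$$\mathcal R=a_+-a_-,\qquad\hat a_+-\hat a_-\le\varepsilon.$$

For any distributions $p,q$, we have $\sum p\,(\log(q/p))_+\le\sum(q-p)_+=\mathrm{TV}(p,q)$. Pinsker's and Jensen's inequalities give $a_-\le\sqrt{\mathcal R}$. Hence $a_-\le a_+\le\mathcal R+\sqrt{\mathcal R}$.

Theorem 2(a) gives $a_+-\hat a_+\le2\sqrt{\kappa a_+}$ and $\hat a_--a_-\le2\sqrt{\kappa a_-}+\kappa$. Therefore

$$\mathcal R\le\varepsilon+\kappa+4\sqrt{\kappa\mathcal R}+4\kappa^{1/2}\mathcal R^{1/4}.$$

By Young's inequality, the last two terms are at most $\mathcal R/4+16\kappa$ and $\mathcal R/4+5\kappa^{2/3}$. This proves the bound on $\mathcal R$.

### G.2 Two Lemmas

**Lemma 3.** *If $|\log q-\log q'|\le\Delta$ pointwise, then $|\sqrt{\mathrm{KL}(p\|q)}-\sqrt{\mathrm{KL}(p\|q')}|\le\Delta/\sqrt2$.*

*Proof.* Put $g=\log(q'/q)$, $q_t\propto qe^{tg}$ and $K(t)=\mathrm{KL}(p\|q_t)$. Then

$$|K'(t)|=|q_tg-pg|\le2\Delta\,\mathrm{TV}(p,q_t)\le\Delta\sqrt{2K(t)}.$$

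Integrate the derivative of $\sqrt{K+\eta}$ over $[0,1]$ and let $\eta\downarrow0$. ∎

**Lemma 4.** *Let $p,q$ be laws of sequences $w$ of length $h$. Define*

$$K_t(w)=\sum_{n\le t}\mathrm{KL}\big(p(\cdot\mid w_{<n})\,\|\,q(\cdot\mid w_{<n})\big),\qquad G=\mathbb E_p\min\{1,K_h\}.$$

*Then $\mathrm{TV}(p,q)^2\le3G$.*

*Proof.* This is a standard stopping argument. Let $\tilde q$ use the kernel of $q$ at step $t$ if $K_t\le1$, and the kernel of $p$ otherwise. This is well defined because $K_t$ depends only on $w_{<t}$. The chain rule gives $\mathrm{KL}(p\|\tilde q)\le G$.

The laws $q$ and $\tilde q$ agree on $\{K_h\le1\}$, and $p(K_h>1)\le G$. Hence $\mathrm{TV}(p,q)\le G+\sqrt{G/2}\le\sqrt{3G}$. ∎

### G.3 From Training Contexts to Generated Contexts

For a start $i$ and a continuation $w$ of length $h=\min\{H,N-i+1\}$, define

$$F_i(s,w)=\mathbb E_\xi\min\{1,K_h(w)\}.$$

Here $K_h$ compares the continuation laws of $P$ and $\mathcal T_s$ after $s_{<i}$. Let $G_i=\mathbb E\,P_i^HF_i(S,\cdot)$. Lemma 4 gives $\mathcal E_H\le\frac3N\sum_iG_i$.

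The quantity $\sqrt{K_h}$ is the Euclidean norm of at most $H$ square-root divergences. Also, $x\mapsto\min\{1,x^2\}$ is 2-Lipschitz. By Lemma 3, changing one $s_j$ with $j\ge i$ therefore changes $F_i$ by at most $\sqrt{2H}\beta$. Changing $H$ such tokens changes it by at most $\beta'=\sqrt2H^{3/2}\beta$.

Fix $o\in\{1,\dots,H\}$. Cut the stream into blocks starting at the positions $\mathcal B_o=\{o,o+H,\dots\}\cap[1,N]$. If $o>1$, give the initial block $[1,o-1]$ zero loss. Treating blocks as tokens, the $F_i$ form a $\beta'$-regular family. Its total expected training loss is at most $N\mathcal R$.

Apply Theorem 2(a), multiplied through by the number of blocks. The initial block contributes $1+I_1=1$, which we absorb in a factor of two:

$$\sum_{i\in\mathcal B_o}G_i\le2N\mathcal R+4\beta'\sum_{i\in\mathcal B_o}(1+I_i).$$

Summing over $o$ gives

$$\mathcal E_H\le6H\mathcal R+17H^{3/2}\kappa.$$

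If $H\kappa^{2/3}>1$, the claimed bound is trivial. Otherwise $\kappa\le\kappa^{2/3}$ and $H^{3/2}\kappa\le H\kappa^{2/3}$, so G.1 gives $\mathcal E_H\le12H\varepsilon+281H\kappa^{2/3}$.

### G.4 Optimality

Let $b=\lfloor J\rfloor$, and let $k$ be the least odd integer with $k\ge(\beta b)^{-2/3}$. Then $k\le3(\beta b)^{-2/3}$ and $9bk\le27/\beta\le N$. Use the source $P_{b,k}$ of Appendix E, and put $a=1/(2\sqrt k)$. At positions in group $g$, predict

$$\mathcal T_s(y\mid u)=\tfrac12\big(1+a\hat\sigma_g(s)y\big).$$

Elsewhere, give probability $1-\eta$ to the token dictated by the context, or to $+1$ if the context is impossible. The log-loss has stability $2a/(bk)=1/(bk^{3/2})\le\beta$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the expected excess training loss of one group is at most

$$-a\sqrt{k/3}+a^2k=\frac14-\frac1{2\sqrt3}<0.$$

Thus $\varepsilon=0$ for small enough $\eta>0$.

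At least $N/36$ starts lie among the first $(k+1)/2$ positions of a group. From such a start, consider the next $h=\min\{H,(k+1)/2\}$ tokens $w_t$. They are independent fair signs under $P$, and independent signs with mean $a\sigma_g$ under the model.

Put $\theta=h^{-1/2}$. The test function $\sin(\theta\sigma_g\sum_tw_t)$ has mean zero under $P$. Under the model, its mean is the imaginary part of $(\cos\theta+\mathrm ia\sin\theta)^h$. This number has modulus at least $(1-\frac1{2h})^h\ge\frac12$. Its argument satisfies

$$a\sqrt h\le h\arctan(a\tan\theta)\le a\sqrt h\tan1<\pi/2.$$

The total variation distance is therefore at least $a\sqrt h/(2\pi)$. Hence

$$\mathcal E_H\ge c\min\{1,H/k\}\ge c\min\{1,H(\beta J)^{2/3}\}.\qquad∎$$

## H Mini-batch Stability (Proof of Proposition 1)

We combine the token-influence idea of Li et al. (2023) with the recursion of Hardt et al. (2016). Constants depend only on $B,L,N_a$. Let $\ell_i(\theta;s)$ be the log-loss at position $i$.

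Fix a parameter direction of unit Frobenius norm, and denote derivatives in that direction by dots. Write each attention output as the ratio of the averages, over $u\le t$, of $e^{a_{tu}}x_u$ and $e^{a_{tu}}$, where $a_{tu}$ is the attention score. By induction over layers, the states, the scores and their derivatives are bounded. The denominators are therefore bounded below.

Apart from averaging, the network uses sums, bilinear products, the exponential, the reciprocal, $\varsigma$ and log-sum-exp. On the relevant bounded ranges, their first and second derivatives are bounded independently of dimension.

Compare two runs $(\theta,s)$ and $(\theta',s')$. After layer $l$, let $\Delta_t^l=\|x_t-x_t'\|+\|\dot x_t-\dot x_t'\|$. The preceding bounds give

$$\Delta_t^{l+1}\le C\Big(\|\theta-\theta'\|+\Delta_t^l+\frac1{t+1}\sum_{u\le t}\Delta_u^l\Big),$$

uniformly in the direction. Taking $s=s'$ shows that every $\ell_i$ is $\gamma$-smooth for a constant $\gamma$. The derivative bounds show that it is $G$-Lipschitz for a constant $G$.

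Now take $\theta=\theta'$ and let $s,s'$ differ only at position $j$. Then $\Delta_t^0\le2B\mathbf 1\{t=j\}$. The averaging operator in the recursion has $\ell_1$ norm at most $\log(eN)$. The changed label at position $j$ adds at most $2G$. Hence

$$\sum_i\|\nabla\ell_i(\theta;s)-\nabla\ell_i(\theta;s')\|\le\rho:=C\log^L(eN).$$

Train on $s$ and $s'$ with the same seed, and let $\delta_q$ be the expected distance between the parameters after step $q$. Projection is nonexpansive and the batches are uniform, so

$$\delta_q\le(1+\gamma\eta_q)\delta_{q-1}+\eta_q\rho/N,\qquad\delta_0=0.$$

Thus $\delta_Q\le\rho\,e^{\gamma\sum_q\eta_q}/(\gamma N)$, and $\beta\le G\delta_Q$. ∎
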